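# On the Monotonicity of Attack Detection Parameters under Privacy: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a theorem of Katewa, Anguluri and Pasqualetti on interconnected linear systems with Gaussian noise. If the neighbors of a subsystem move up in their privacy ordering, then neither the degrees of freedom nor the signal-to-noise ratio (SNR) of the subsystem's chi-squared attack detector can increase, and generalized eigenvalues bound the change in SNR. We give a short proof. Completing a square expresses the SNR as a maximum, and more privacy shrinks the feasible set and lowers the objective. One diagonalization then gives the eigenvalue bounds with the best constants, provided that the more private detector has at least one degree of freedom. It also shows that a finite upper bound exists exactly when no degree of freedom is lost. Otherwise, an infinite eigenvalue must be admitted in the original statement, as we illustrate with an example.

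## 1. Introduction

A subsystem of an interconnected system is driven by its neighbors, and possibly by an attacker. Measurements from the neighbors help it to tell these two inputs apart, but they also disclose the neighbors' states. Katewa, Anguluri and Pasqualetti [1] analyzed this conflict for neighbors that release noisy projections of their outputs. The performance of their detector is determined by its degrees of freedom $q$ and its SNR $\lambda$. Their main result [1, Theorem 5.1] compares these parameters under two ordered families of privacy mechanisms. A smaller $\lambda$ harms detection and a smaller $q$ helps it, so this result underlies both the security-privacy trade-off and its occasional reversal. In this paper, we derive it from an elementary formula for $\lambda$.

**Related Work:** The proof in [1] is the only one known to us. It relates the bases used by the two detectors, and uses pseudo-inverse identities to write one noise covariance as a compression of the other plus a positive semidefinite remainder. It then applies an inequality for inverses of compressed matrices, which is proved by basis completion and Schur complements [1, Lemmas A.2 and A.3]. The eigenvalue bounds come from Lagrange multipliers [1, Lemma A.4]. A similar comparison between centralized and local detectors appears in [2, Lemma 3.3]. For mechanisms that only add noise, a trade-off in terms of mutual information is given in [3]. In statistics, the closest topic is the comparison of linear experiments, studied in [4] and, when only some parameters are of interest, in [5]. We use none of these results.

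Our two tools are classical. The first is the identity $b^{\mathsf T}\Sigma^{-1}b=\max_c\,(2c^{\mathsf T}b-c^{\mathsf T}\Sigma c)$ for positive definite $\Sigma$ [6, Section 3.3], which is a familiar way of showing that matrix inversion reverses order. The second is the simultaneous diagonalization of two quadratic forms [7, Section 7.6]; see [8] for eigenvalue bounds for semidefinite pairs. The inclusion of subspaces that opens our proof is also the first step in [1].

**Contributions:** First, we write the SNR as a maximum in which the two conditions of the privacy ordering act separately, one on the constraint and one on the objective. The comparison then needs no relation between bases and no inequality between inverses. Second, we show that the eigenvalue bounds are sharp and settle the singular cases. If only finite eigenvalues are counted, as in the definition in [1], the upper bound in [1, Theorem 5.1] is false whenever $q$ drops. We prove the theorem with the usual infinite eigenvalue admitted, and our statement contains the original one wherever the latter is meaningful and true (Remark 1).

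**Mathematical notation:** We write $A^{\mathsf T}$ for the transpose, $A^+$ for the Moore-Penrose inverse and $\otimes$ for the Kronecker product. For symmetric matrices, $A\ge B$ ($A>B$) means that $A-B$ is positive semidefinite (definite). Given $A,B\ge0$, let the columns of $V$ be a basis of $(\mathrm{Null}(A)\cap\mathrm{Null}(B))^\perp$. The *generalized eigenvalues* of $(A,B)$ are the roots $\mu$ of $\det\big(V^{\mathsf T}(A-\mu B)V\big)$, together with $\infty$ if $V^{\mathsf T}BV$ is singular. They do not depend on the choice of $V$.

## 2. Problem Formulation

We use the model of [1]. Subsystem $i\in\{1,\dots,N\}$ has state $x_i(k)\in\mathbb R^{n_i}$ and obeys
$$
\begin{aligned}
x_i(k+1)&=A_ix_i(k)+\sum_{j\ne i}B_{ij}x_j(k)+a_i(k)+w_i(k),\\
y_i(k)&=C_ix_i(k)+v_i(k).
\end{aligned}
$$
The attack $a_i(k)\in\mathbb R^{n_i}$ is deterministic and unknown. The initial states and the white noises $w_i,v_i$ are mutually independent, zero-mean and Gaussian, with covariances $\Sigma_{x_i(0)}\ge0$, $\Sigma_{w_i}>0$ and $\Sigma_{v_i}>0$.

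Subsystem 1 has to detect $a_1$ without knowing the dynamics of the other subsystems. Each Subsystem $j\ne1$ sends it the output of a privacy mechanism
$$
\mathcal M_j:\qquad \tilde y_j(k)=S_jy_j(k)+\tilde r_j(k),
$$
where $S_j$ has full row rank and $\tilde r_j$ is independent zero-mean white Gaussian noise with covariance $\Sigma_{\tilde r_j}\ge0$. The matrices $C_j,S_j,\Sigma_{v_j},\Sigma_{\tilde r_j}$ are known to Subsystem 1. From now on, $j$ ranges over $\{2,\dots,N\}$.

## 3. Local attack detection

In this section, we recall the detector of [1] and derive the formula for its SNR.

### 3.1. Measurement collection

Fix a horizon $T\ge1$. Let $y_L$ stack $y_1(1),\dots,y_1(T)$, and let $a,x_j,\tilde y_j$ stack $a_1(k),x_j(k),\tilde y_j(k)$ for $k=0,\dots,T-1$. Then
$$
y_L=F_aa+\sum_jF_jx_j+v_L,\qquad \tilde y_j=H_jx_j+r_j .
$$
Here $F_a$ is block lower triangular, with $(k,l)$ block $C_1A_1^{k-l}$ for $k\ge l$, and
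$$
F_j=F_a(I_T\otimes B_{1j}),\qquad H_j=I_T\otimes S_jC_j .
$$
The vectors $v_L,r_2,\dots,r_N$ are independent, zero-mean and Gaussian. The first collects the effects of $x_1(0)$, $w_1$ and $v_1$, so its covariance satisfies $\Sigma_{v_L}\ge I_T\otimes\Sigma_{v_1}>0$. The covariance of $r_j$ is $\Sigma_{r_j}=I_T\otimes(S_j\Sigma_{v_j}S_j^{\mathsf T}+\Sigma_{\tilde r_j})>0$.

### 3.2. Measurement processing

Define
$$
\tilde H_j\triangleq H_j^{\mathsf T}\Sigma_{r_j}^{-1}H_j,\qquad
\mathcal P_j\triangleq\tilde H_j^+\tilde H_j,\qquad
\Sigma_{e_j}\triangleq\tilde H_j^+ .
$$
The matrix $\mathcal P_j$ is the orthogonal projector onto $\mathrm{Im}(\tilde H_j)=\mathrm{Im}(H_j^{\mathsf T})$. The maximum likelihood estimate of $\mathcal P_jx_j$ is $\hat x_j=\tilde H_j^+H_j^{\mathsf T}\Sigma_{r_j}^{-1}\tilde y_j$, and its error covariance is $\Sigma_{e_j}$.

Let $F_x=[F_2\ \cdots\ F_N]$ and $\tilde H=\mathrm{diag}(\tilde H_2,\dots,\tilde H_N)$. The detector removes the parts of the $x_j$ that cannot be estimated by choosing a full column rank matrix $M$ with
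$$
\mathrm{Im}(M)=\mathrm{Null}\big((I-\tilde H^+\tilde H)F_x^{\mathsf T}\big). \tag{1}
$$
The processed measurement $z=M^{\mathsf T}(y_L-\sum_jF_j\hat x_j)$ is Gaussian, with mean $M^{\mathsf T}F_aa$ and covariance
$$
\Sigma_{v_P}=M^{\mathsf T}\big(\Sigma_{v_L}+F_x\tilde H^+F_x^{\mathsf T}\big)M>0. \tag{2}
$$
In [1], the neighbors' states are listed by time rather than by subsystem. This replaces $(F_x,\tilde H)$ with $(F_x\Pi,\Pi^{\mathsf T}\tilde H\Pi)$ for a permutation matrix $\Pi$, which changes neither (1) nor (2).

### 3.3. Statistical hypothesis testing

The *detection parameters* are defined by
$$
q\triangleq\mathrm{Rank}(M^{\mathsf T}F_a),\qquad
\lambda\triangleq a^{\mathsf T}\Lambda a,\qquad
\Lambda\triangleq F_a^{\mathsf T}M\Sigma_{v_P}^{-1}M^{\mathsf T}F_a, \tag{3}
$$
with $q=0$ and $\Lambda=0$ if the space (1) is trivial. Since $\Sigma_{v_P}>0$, we have $\Lambda\ge0$ and $q=\mathrm{Rank}(\Lambda)$.

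The generalized likelihood ratio statistic for testing $a=0$ from $z$ is chi-squared, with $q$ degrees of freedom and noncentrality $\lambda$ [1, Section 3.3]. This explains the interest in these parameters, but the proof of the theorem uses only their definition (3).

**Lemma 3.1. (SNR as a maximum)** *Let*
$$
\mathcal U\triangleq\{u:\ F_j^{\mathsf T}u\in\mathrm{Im}(H_j^{\mathsf T})\ \text{for all } j\}.
$$
*Then $\mathcal U=\mathrm{Im}(M)$ and, for every attack $a$,*
$$
\lambda=\max_{u\in\mathcal U}\Big[\,2u^{\mathsf T}F_aa-u^{\mathsf T}\Sigma_{v_L}u-\sum_j(F_j^{\mathsf T}u)^{\mathsf T}\Sigma_{e_j}(F_j^{\mathsf T}u)\Big]. \tag{4}
$$

*Proof:* Since $\tilde H$ is block diagonal, (1) says that $u\in\mathrm{Im}(M)$ if and only if $(I-\mathcal P_j)F_j^{\mathsf T}u=0$ for all $j$, that is, $u\in\mathcal U$. Put $u=Mc$ and $b=M^{\mathsf T}F_aa$. By (2) and (3), the bracket in (4) equals
$$
2c^{\mathsf T}b-c^{\mathsf T}\Sigma_{v_P}c=\lambda-(c-\Sigma_{v_P}^{-1}b)^{\mathsf T}\Sigma_{v_P}(c-\Sigma_{v_P}^{-1}b),
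$$
whose maximum over $c$ is $\lambda$. ∎

To interpret (4), regard $u$ as the weights of a scalar residual $u^{\mathsf T}(y_L-\sum_jF_j\hat x_j)$. The constraint says that the neighbors' states cancel from this residual. The objective is twice its mean minus its variance.

## 4. Privacy quantification

We mark the quantities associated with two choices of mechanisms by the superscripts $(1)$ and $(2)$. The following ordering is that of [1, Definition 1].

**Definition 1. (Privacy ordering)** We call $\mathcal M_j^{(2)}$ *more private* than $\mathcal M_j^{(1)}$ if

(a) $\ \mathrm{Im}\big((S_j^{(2)})^{\mathsf T}\big)\subseteq\mathrm{Im}\big((S_j^{(1)})^{\mathsf T}\big)$, and

(b) $\ \Sigma_{e_j}^{(2)}\ge\mathcal P_j^{(2)}\Sigma_{e_j}^{(1)}\mathcal P_j^{(2)}$.

The matrices $F_a$, $F_j$ and $\Sigma_{v_L}$ do not depend on the mechanisms. Thus, the mechanisms enter (4) only through $\mathcal U$, which is controlled by (a), and through the $\Sigma_{e_j}$, which are controlled by (b).

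## 5. Detection performance vs privacy trade-off

We now prove the main result.

**Theorem 5.1. (Comparison of detection parameters)** *Suppose that $\mathcal M_j^{(2)}$ is more private than $\mathcal M_j^{(1)}$ for every $j$. Then the following hold for every attack $a\in\mathbb R^{n_1T}$.*

*(i) $q^{(1)}\ge q^{(2)}$ and $\lambda^{(1)}\ge\lambda^{(2)}$.*

*(ii) If $q^{(2)}>0$, the largest and smallest generalized eigenvalues of $(\Lambda^{(1)},\Lambda^{(2)})$ satisfy*
$$
\lambda^{(2)}\mu_{\max}\ \ge\ \lambda^{(1)}\ \ge\ \lambda^{(2)}\mu_{\min}\ \ge\ \lambda^{(2)}. \tag{5}
$$
*Here $\mu_{\min}$ is finite. Further, $\mu_{\max}=\infty$ if and only if $q^{(1)}>q^{(2)}$, in which case the leftmost term is read as $\infty$. Neither bound on $\lambda^{(1)}$ holds for all $a$ with a better constant.*

*Proof:* (i) Let $u\in\mathcal U^{(2)}$ and $\xi_j=F_j^{\mathsf T}u$. Since $H_j^{\mathsf T}=I_T\otimes C_j^{\mathsf T}S_j^{\mathsf T}$, condition (a) gives
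$$
\xi_j\in\mathrm{Im}\big((H_j^{(2)})^{\mathsf T}\big)\subseteq\mathrm{Im}\big((H_j^{(1)})^{\mathsf T}\big),
$$
so $u\in\mathcal U^{(1)}$. Since $\mathcal P_j^{(2)}\xi_j=\xi_j$, condition (b) gives
$$
\xi_j^{\mathsf T}\Sigma_{e_j}^{(2)}\xi_j\ge\xi_j^{\mathsf T}\Sigma_{e_j}^{(1)}\xi_j .
$$
Thus, every $u$ that is feasible in (4) for the second family is feasible for the first, with an objective value at least as large. Hence $\lambda^{(1)}\ge\lambda^{(2)}$ for all $a$, that is, $\Lambda^{(1)}\ge\Lambda^{(2)}\ge0$. It follows that $\mathrm{Null}(\Lambda^{(1)})\subseteq\mathrm{Null}(\Lambda^{(2)})$, and so $q^{(1)}\ge q^{(2)}$.

(ii) The common null space is $\mathrm{Null}(\Lambda^{(1)})$, and $\Lambda^{(1)}$ defines an inner product on its orthogonal complement. By the spectral theorem, this complement has a basis $V$ with
$$
V^{\mathsf T}\Lambda^{(1)}V=I,\qquad V^{\mathsf T}\Lambda^{(2)}V=\mathrm{diag}(d_1,\dots,d_{q^{(1)}}),
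$$
where $0\le d_i\le1$ by (i). The generalized eigenvalues are therefore the numbers $1/d_i\ge1$, with $1/0=\infty$. Writing $a=Vc+a_0$ with $a_0\in\mathrm{Null}(\Lambda^{(1)})$, we get
$$
\lambda^{(1)}=\sum_ic_i^2,\qquad\lambda^{(2)}=\sum_id_ic_i^2 .
$$
In particular, exactly $q^{(2)}$ of the $d_i$ are nonzero, which gives the finiteness claims. Also $d_{\min}\lambda^{(1)}\le\lambda^{(2)}\le d_{\max}\lambda^{(1)}$, which gives (5). Finally, taking $a$ to be the $i$-th column of $V$ yields $(\lambda^{(1)},\lambda^{(2)})=(1,d_i)$, so neither constant can be improved. ∎

If $q^{(2)}=0$, then $\lambda^{(2)}=0$ for every attack and there is no finite generalized eigenvalue, so nothing remains to be compared beyond (i).

**Remark 1. (Relation to the original statement)** In [1], a generalized eigenvalue is any $\mu\in\mathbb C$ for which $\Lambda^{(1)}-\mu\Lambda^{(2)}$ is singular. There are three cases.

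- If both matrices are nonsingular, the two definitions agree, and Theorem 5.1 gives exactly the inequalities of [1, Theorem 5.1].
- If only $\Lambda^{(2)}$ is singular, the finite eigenvalues agree, and hence so do the lower bounds. No finite constant gives an upper bound for all attacks, so the eigenvalue $\infty$ cannot be omitted.
- If $\Lambda^{(1)}$ is singular, the two matrices share a null vector and every $\mu$ qualifies under the definition in [1]. Removing the common null space is what gives $\mu_{\min}$ and $\mu_{\max}$ a meaning. □

### 5.1. Mechanisms that differ only in noise

The strict trade-off of [1] follows as well. For $q\ge1$, let $P_D(q,\lambda,P_F)$ be the detection probability of the chi-squared test with false alarm probability $P_F\in(0,1)$.

**Corollary 5.2. (Trade-off for a fixed shared subspace)** *In Theorem 5.1, suppose also that equality holds in condition (a) for every $j$, and that $q^{(1)}\ge1$. Then $q^{(1)}=q^{(2)}$, $\mu_{\max}<\infty$, and*
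$$
P_D(q^{(2)},\lambda^{(2)},P_F)\le P_D(q^{(1)},\lambda^{(1)},P_F).
$$

*Proof:* We have $\mathcal U^{(1)}=\mathcal U^{(2)}$, so $q=\dim(F_a^{\mathsf T}\mathcal U)$ is the same for both tests, and so is the threshold. For fixed $q\ge1$ and $\tau>0$, the probability that a noncentral chi-squared variable exceeds $\tau$ increases with its noncentrality [9, Chapter 29]. Theorem 5.1 completes the proof. ∎

## 6. Example

We illustrate what happens when a degree of freedom is lost. Let $N=2$, $T=1$, $n_1=n_2=2$, and
$$
A_1=0,\quad B_{12}=C_1=C_2=\Sigma_{v_2}=I_2,\quad \Sigma_{w_1}=\Sigma_{v_1}=\tfrac12I_2 .
$$
Then $F_a=F_2=\Sigma_{v_L}=I_2$. Consider the mechanisms $S_2^{(1)}=I_2$ and $S_2^{(2)}=[1\ \ 0]$, both without added noise. We have $\Sigma_{e_2}^{(1)}=I_2$ and $\Sigma_{e_2}^{(2)}=\mathcal P_2^{(2)}=\mathrm{diag}(1,0)$, so the second mechanism is more private. From (1)–(3),
$$
\Lambda^{(1)}=\mathrm{diag}(\tfrac12,\tfrac12),\qquad\Lambda^{(2)}=\mathrm{diag}(\tfrac12,0),\qquad q^{(1)}=2,\qquad q^{(2)}=1 .
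$$

Since $\det(\Lambda^{(1)}-\mu\Lambda^{(2)})=(1-\mu)/4$, the only finite generalized eigenvalue is $1$. However, the attack $a=[1\ \ 1]^{\mathsf T}$ gives $\lambda^{(1)}=1$ and $\lambda^{(2)}=\tfrac12$. Thus, the upper bound in (5) fails if only finite eigenvalues are counted, even for an attack that is visible to both detectors. The eigenvalue $\infty$ also occurs in the power network example of [1, Section 6], where $q$ takes the values $18$, $12$ and $6$.

## 7. Conclusion

We have proved the comparison theorem of [1] by writing the SNR as a maximum and diagonalizing one pair of quadratic forms. The first condition of the privacy ordering shrinks the feasible set, and the second lowers the objective. When the more private detector has at least one degree of freedom, the resulting eigenvalue bounds are sharp, and the upper one is finite exactly when the two detectors have the same number of degrees of freedom.
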